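# Asymptotically Optimal Discrimination between Countably Many Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well one of countably many states, pure or mixed, on a separable Hilbert space can be identified from $n$ copies. We prove that the least worst-case error probability has an exponential rate, and that this rate is the minimum of two distances. The first is the generalized quantum Chernoff distance, which alone gives the rate for finitely many states. The second is the distance, measured by single-copy fidelity, to the families whose worst-case error equals one for every $n$. For the orbit of a state under the powers of a unitary we compute the second distance from the spectral distribution of the state. It can be the smaller one even for pure states.

**Keywords:** multiple quantum state discrimination, infinitely many hypotheses, quantum Chernoff distance, minimax error exponents, Gelfand theory.

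## 1 Introduction

A quantum system is prepared in one of several known states, and a measurement on $n$ copies is to reveal which one. For two states the least error probability decays exponentially in $n$, at a rate given by the quantum Chernoff distance [1], [3], [16]. Nussbaum and Szkoła [17] showed that for a finite set of states the smallest pairwise Chernoff distance bounds the rate, and that a Gram-Schmidt measurement attains it when the states are pure. After partial results in [18] and [2], Li [13] proved attainability for finitely many mixed states in finite dimension. Cheng and Liu [5] extended this to separable Hilbert spaces by bounding the error by a multiple of the sum of the binary errors. Lee and Lami [11] found the best constant in that bound. For finitely many hypotheses, then, the hardest pair is the only obstruction.

These bounds deteriorate as the number of hypotheses grows. They do not determine the rate for an infinite family, such as the possible arrival times of a pulse. Nor do they determine which rate holds uniformly over finite problems of unbounded size. The sum of the binary errors can be infinite for every $n$, and the answer can change: for infinitely many unit vectors with a common inner product in $(0,1)$, the worst-case rate is half the Chernoff distance.

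We determine the worst-case rate for every countable family of states on a separable Hilbert space. There is exactly one further obstruction. Call a family *opaque* if no finite number of copies allows a success probability that is bounded away from zero over the family. The rate is the smaller of the Chernoff distance and the fidelity distance to the opaque families. The definition of opacity refers to all $n$, but only as a yes-or-no condition, and the distance is measured on one copy. We evaluate this distance for orbits of a unitary. We also deduce, for finite families whose perturbations remain identifiable with a fixed positive probability, an error bound independent of the dimension and of the number of states.

To our knowledge the formula is new even for commuting states. The problem differs from composite testing [15], where infinitely many states may occur but there are only two decisions. It also differs from worst-case sample complexity [14], [21], which concerns the number of copies needed for a prescribed error.

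The proof has two parts. First we allow the measurement to return a bounded list of candidates, in a fractional sense. The best rate for this task is determined by a spectral radius in a commutative Banach algebra, and a character of that algebra yields an opaque family. Then a graph colouring reduces the passage from lists to a single answer to finitely many composite hypotheses, to which [5] applies. Separating a list stage from a decision among few candidates is an old idea in coding theory, cf. [19].

## 2 Notations and the Main Results

Let $\mathcal H$ be a separable complex Hilbert space. Let $\Sigma=\{\rho_i\}_{i\in I}$ be a family of density operators on $\mathcal H$, not necessarily different. The index set $I$ is finite or countably infinite, with $|I|\ge2$. A *quantum test* on $n$ copies is a family of positive operators $E_i$ on $\mathcal H^{\otimes n}$ with $\sum_iE_i\le\mathbf 1$. Any defect in the sum can be added to one of the $E_i$. The *minimax error probability* is

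$$\mathrm{Err}_n(\Sigma):=\inf_{E}\ \sup_{i\in I}\ \mathrm{tr}\,[\rho_i^{\otimes n}(\mathbf 1-E_i)] .$$

The quantum Chernoff distance and its generalization to $\Sigma$ are

$$\xi_{QCB}(\rho,\sigma):=-\log\inf_{0<s<1}\mathrm{tr}\,[\rho^{1-s}\sigma^s],\qquad \xi_{QCB}(\Sigma):=\inf_{i\ne j}\xi_{QCB}(\rho_i,\rho_j).$$

We write $\beta_n(\Sigma):=\sup_{i\ne j}\mathrm{Err}_n(\{\rho_i,\rho_j\})$ for the worst binary error, and $F(\rho,\sigma):=\|\rho^{1/2}\sigma^{1/2}\|_1^2$ for the fidelity.

A nonempty family $\Sigma'=\{\sigma_j\}_{j\in J}$ is *opaque* if $\mathrm{Err}_n(\Sigma')=1$ for all $n$. This means that $\inf_j\mathrm{tr}\,[\sigma_j^{\otimes n}E_j]=0$ for every $n$ and every test. No finite family is opaque. Every infinite family in a finite dimension $d$ is opaque, since its success probabilities sum to at most $d^n$. We define the *distance to opacity* $\zeta(\Sigma)\in[0,\infty]$ by

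$$e^{-\zeta(\Sigma)}:=\sup\Big\{\inf_{j\in J}F(\rho_j,\sigma_j):\ J\subseteq I,\ \{\sigma_j\}_{j\in J}\text{ an opaque family on }\mathcal H\Big\},\tag{1}$$

with $\sup\emptyset=0$. Thus $\zeta(\Sigma)=\infty$ when $I$ is finite.

Both distances limit the rate of decay.

**Theorem 1.** *Let $\Sigma$ be a countable family of states on a separable Hilbert space. Then $\mathrm{Err}_n(\Sigma)\ge e^{-n\zeta(\Sigma)}$ for every $n$, and*

$$\limsup_{n\to\infty}-\frac1n\log\mathrm{Err}_n(\Sigma)\le\min\{\xi_{QCB}(\Sigma),\zeta(\Sigma)\}.$$

Our main result is that this bound is always attained.

**Theorem 2.** *Let $\Sigma$ be a countable family of states on a separable Hilbert space. Then*

$$\lim_{n\to\infty}-\frac1n\log\mathrm{Err}_n(\Sigma)=\min\{\xi_{QCB}(\Sigma),\zeta(\Sigma)\}.\tag{2}$$

*Moreover, for each $0<\lambda<\zeta(\Sigma)$ there is a constant $C=C(\Sigma,\lambda)$ such that*

$$\mathrm{Err}_n(\Sigma_0)\le C\big(e^{-n\lambda}+\beta_n(\Sigma_0)\big)\tag{3}$$

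*for all $n$ and all subfamilies $\Sigma_0\subseteq\Sigma$ with at least two members.*

**Corollary 1.** *Under the same assumptions the following hold.*

(a) *The minimax exponent equals $\xi_{QCB}(\Sigma)$ if and only if $\zeta(\Sigma)\ge\xi_{QCB}(\Sigma)$. If this inequality is strict, then $\mathrm{Err}_n(\Sigma)$ is within a constant factor of $\beta_n(\Sigma)$.*

(b) *The minimax exponent is positive if and only if $\xi_{QCB}(\Sigma)>0$ and $\Sigma$ is not opaque.*

(c) *The exponent (2) is achievable for the averaged error probability under every prior. There is a prior, independent of $n$ and positive on all of $I$, for which it is optimal.*

For $r$ states, [5] bounds the averaged error by $4(r-1)e^{-n\xi_{QCB}(\Sigma)}$. The next corollary gives a condition under which the dependence on $r$ can be removed.

**Corollary 2.** *Let $k\in\mathbb N$, $\delta>0$ and $0<f<g<1$. There is a constant $C=C(k,\delta,f,g)$ with the following property. Let $\Sigma=\{\rho_i\}$ be a finite family on a finite-dimensional space. Suppose that every family $\Sigma'=\{\sigma_i\}$ on that space with $F(\rho_i,\sigma_i)\ge f$ for all $i$ satisfies $\mathrm{Err}_k(\Sigma')\le1-\delta$. Then $\mathrm{Err}_n(\Sigma)\le C(g^n+\beta_n(\Sigma))$ for all $n$.*

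Our last theorem evaluates $\zeta$ for the problem of finding how many steps of a known evolution have elapsed. Measures on the unit circle $\mathbb T$ are called singular or absolutely continuous with respect to normalized Lebesgue measure $\mathrm{Leb}$.

**Theorem 3.** *Let $U$ be a unitary on $\mathcal H$ with spectral measure $P$. Let $\rho$ be a state, $\mu:=\mathrm{tr}\,[\rho P(\cdot)]$, and $\Sigma=\{U^k\rho U^{-k}\}_{k\in\mathbb Z}$. Then*

$$e^{-\zeta(\Sigma)}=\max\big\{\mu(A):\ A\subseteq\mathbb T\text{ Borel, all convolution powers of }\mu|_A\text{ are singular}\big\}.\tag{4}$$

*If $\mu$ has no singular continuous part, this is the total mass of the atoms of $\mu$.*

*Example 1.* Let $U$ be the shift on the bosonic Fock space over $\ell^2(\mathbb Z)$. It fixes the vacuum $\Omega$ and has absolutely continuous spectrum on $\Omega^\perp$. Hence, for every state $\rho$ of a light pulse, the optimal exponent for identifying its arrival slot is

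$$\min\Big\{\inf_{k\ge1}\xi_{QCB}(\rho,U^k\rho U^{-k}),\ -\log\langle\Omega|\rho|\Omega\rangle\Big\}.$$

For a rectangular coherent pulse of length $\ell$ and mean photon number $N$ this is $\min\{2N/\ell,\,N\}$, so either term can decide. All pairwise fidelities are at least $e^{-2N}$ in this case, and the sum of the binary errors diverges for every $n$.

*Example 2.* Let $\mu=q\nu+(1-q)\mathrm{Leb}$, where $\nu$ is a probability measure and $0<q\le1$. Consider the pure states $v_k(z)=z^k$ in $L^2(\mu)$. If $\nu$ is the point mass at $1$, all inner products of different vectors equal $q$, and the exponent is $-\log q=\xi_{QCB}(\Sigma)/2$.

Now let $\nu$ be the Riesz product $\prod_{j\ge1}(1+a\cos4^j\theta)$, $0<a\le1$. Its $n$-th convolution power is the Riesz product with parameter $2(a/2)^n$, which is singular [22, Ch. V.7]. The exponent is again $-\log q$, while $\xi_{QCB}(\Sigma)=-2\log(qa/2)$ can be arbitrarily large. This gap reflects the Wiener-Pitt phenomenon in the measure algebra, cf. [8].

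We use three known facts. The first is the binary Chernoff theorem:

$$\mathrm{Err}_n(\{\rho,\sigma\})\le e^{-n\xi_{QCB}(\rho,\sigma)},\qquad -\frac1n\log\mathrm{Err}_n(\{\rho,\sigma\})\to\xi_{QCB}(\rho,\sigma).\tag{5}$$

See [1], [3], [16]. On separable spaces it follows from [5, Theorem 4.2] and Chernoff's classical theorem.

For the second, let $A_1,\dots,A_K$ be positive trace class operators, and let $P^*(A_1,\dots,A_K)$ be the infimum of $\sum_a\mathrm{tr}\,[A_a(\mathbf 1-E_a)]$ over all tests. By [5, Theorem 3.1],

$$P^*(A_1,\dots,A_K)\le8\sum_{a<b}P^*(A_a,A_b).\tag{6}$$

The third is the minimax principle. The tests form a convex set which is compact in the product of the weak-$*$ topologies, and each error probability is affine and continuous on it. Hence minimax tests exist. By Fan's theorem [6], the minimax error is the supremum, over finitely supported priors, of the least averaged error. The same holds if only the class of $i$ in a given partition of $I$ is to be found.

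## 3 Generalized Quantum Chernoff Bound for Countably Many States

We prove the lower bound on the error for a relaxed problem, which is needed again later. A *screen* on $n$ copies is a family of operators $0\le\Pi_i\le\mathbf 1$ on $\mathcal H^{\otimes n}$ such that $\sum_i\Pi_i\le L\mathbf 1$ for some finite $L\geq 1$. A measurement that returns at most $L$ candidates gives a screen, but the members of a screen need not be jointly measurable. Put

$$\varepsilon_n(\Sigma):=\inf_{\text{screens}}\ \sup_{i\in I}\ \mathrm{tr}\,[\rho_i^{\otimes n}(\mathbf 1-\Pi_i)].$$

*Proof (Theorem 1).* Let $\{\Pi_i\}$ be a screen, and let $\{\sigma_j\}_{j\in J}$ be opaque with $F(\rho_j,\sigma_j)\ge f$ on $J$. The family $\{\Pi_j/L\}_{j\in J}$ is a test. Hence for each $\delta>0$ some $j\in J$ has $\mathrm{tr}\,[\sigma_j^{\otimes n}\Pi_j]\le\delta$. Fidelity is multiplicative and does not decrease under the measurement $\{\Pi_j,\mathbf 1-\Pi_j\}$, so

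$$f^{n/2}\le\delta^{1/2}+\big(\mathrm{tr}\,[\rho_j^{\otimes n}(\mathbf 1-\Pi_j)]\big)^{1/2}.$$

Since $\delta$ is arbitrary and every test is a screen,

$$\mathrm{Err}_n(\Sigma)\ge\varepsilon_n(\Sigma)\ge e^{-n\zeta(\Sigma)}.\tag{7}$$

As in [17], a test for $\Sigma$ restricts to a test for each pair. By (5) the upper limit in the theorem is therefore also at most $\xi_{QCB}(\rho_i,\rho_j)$ for all $i\ne j$. □

## 4 Asymptotically Optimal Screens

In this section we show that the second inequality in (7) is sharp on the exponential scale.

**Proposition 1.** $\lim_{n\to\infty}\varepsilon_n(\Sigma)^{1/n}=e^{-\zeta(\Sigma)}$.

For a Hilbert space $\mathcal K$ let $\mathcal K^{\vee n}$ be the symmetric subspace of $\mathcal K^{\otimes n}$, with projector $S_n$. For $y\in\mathcal K^{\otimes n}$ let $|y|_*$ be the supremum of $|\langle u_1\otimes\dots\otimes u_n|y\rangle|$ over unit vectors $u_1,\dots,u_n$. The following lemma is a form of monogamy of entanglement, in the spirit of the weak de Finetti theorem [12]. We need its uniformity in $y$.

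**Lemma 1.** *For all $n\ge1$ and $\eta>0$ there are $\theta>0$ and $N_0\ge n$ with the following property. If $y\in\mathcal K^{\otimes n}$ satisfies $\|y\|\le1$ and $|y|_*\le\theta$, then*

$$\|(\langle y|\otimes\mathbf 1)\Phi\|\le\eta$$

*for all $N\ge N_0$ and all unit vectors $\Phi\in\mathcal K^{\vee N}$.*

*Proof.* We use induction on $n$. For $n=1$ take $\theta=\eta$. For $n\ge2$ let $y=\sum_as_a\,e_a\otimes f_a$ be a Schmidt decomposition with $e_a\in\mathcal K$ and $f_a\in\mathcal K^{\otimes(n-1)}$. Put $\tau=\eta/4$ and write $y=y'+y''$, where $y'$ collects the terms with $s_a>\tau$.

There are at most $\tau^{-2}$ such terms, and each has $|f_a|_*\le\theta/\tau$. By the induction hypothesis and the symmetry of $\Phi$, we can choose $\theta$ and $N_0$ so that each contributes at most $\eta\tau^2/2$. Thus $\|(\langle y'|\otimes\mathbf 1)\Phi\|\le\eta/2$.

Let $M=N-n+1$. For $t\le M$ let $V_t:\mathcal K^{\otimes(N-n)}\to\mathcal K^{\otimes N}$ insert $y''$ into factor $t$ and the last $n-1$ factors. Then $\|V_t^*V_t\|\le1$. For $t\ne t'$ the operator $V_t^*V_{t'}$ equals $\sum_{s_a\le\tau}s_a^2|e_a\rangle\langle e_a|\otimes\mathbf 1$ up to permutations of factors, so its norm is at most $\tau^2$. The operator $\sum_tV_tV_t^*$ has the same norm as the block matrix $(V_t^*V_{t'})$. Consequently

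$$\|(\langle y''|\otimes\mathbf 1)\Phi\|^2=\frac1M\sum_{t=1}^M\|V_t^*\Phi\|^2\le\frac1M+\tau^2 .$$

After enlarging $N_0$, this is at most $\eta^2/4$. □

*Proof (Proposition 1).* Choose purifications $\psi_i\in\mathcal K=\mathcal H\otimes\mathcal H'$ of the $\rho_i$. Operators on $\mathcal H^{\otimes n}$ act on $\mathcal K^{\otimes n}$ as the identity on the purifying factors.

1\. *A Banach algebra.* For $x\in\mathcal K^{\vee n}$ and $y\in\mathcal K^{\vee m}$ put $xy:=S_{n+m}(x\otimes y)$. This product is commutative and associative, and $\|xy\|\le\|x\|\|y\|$. Let $\mathfrak A_n$ be the space of bounded families $x=(x_i)_{i\in I}$ in $\mathcal K^{\vee n}$, with the supremum norm. In particular $\mathfrak A_0=\ell^\infty(I)$. Under indexwise multiplication, the $\ell^1$-direct sum $\mathfrak A$ of the $\mathfrak A_n$ is a commutative unital Banach algebra. It contains $\psi=(\psi_i)\in\mathfrak A_1$, and $\psi^n=(\psi_i^{\otimes n})$.

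Call a family $(x_i)$ in $\mathcal K^{\otimes n}$ *dominated* if there are positive operators $T_i$ on $\mathcal H^{\otimes n}$, with bounded sum, such that $|x_i\rangle\langle x_i|\le T_i$ for all $i$. Dominated families form a linear space, because

$$|x+y\rangle\langle x+y|\le2|x\rangle\langle x|+2|y\rangle\langle y|.$$

They remain dominated under a permutation of the tensor factors, and hence under $S_n$. They also remain dominated after tensoring with a bounded family.

Let $\mathfrak J_n\subseteq\mathfrak A_n$ consist of the dominated families. By these remarks, the closed span $\mathfrak J$ of all the $\mathfrak J_n$ is an ideal. The norm of $\psi^n$ in $\mathfrak A/\mathfrak J$ is $d_n:=\mathrm{dist}(\psi^n,\mathfrak J_n)$. This sequence is submultiplicative, so $r:=\lim d_n^{1/n}$ exists.

Let $x\in\mathfrak J_n$ be dominated by $(T_i)$, and let $\Pi_i$ be the spectral projector of $T_i$ for $(\eta,\infty)$, where $\eta>0$. Since $\Pi_i\le T_i/\eta$, these projectors form a screen. Also $\|(\mathbf 1-\Pi_i)x_i\|^2\le\eta$, whence

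$$\|(\mathbf 1-\Pi_i)\psi_i^{\otimes n}\|\le\|\psi^n-x\|+\eta^{1/2}.$$

It follows that $\varepsilon_n(\Sigma)\le d_n^2$. In view of (7), it remains to prove that $r^2\le e^{-\zeta(\Sigma)}$. We may assume $r>0$.

2\. *A character.* By Gelfand's spectral radius formula there is a multiplicative linear functional $\chi$ on $\mathfrak A$, of norm one, with

$$\chi|_{\mathfrak J}=0,\qquad|\chi(\psi)|=r.$$

Its restriction to $\ell^\infty(I)$ is the limit along an ultrafilter $\mathcal U$ on $I$. Every $x\in\mathfrak A_1$ is the product of $(\|x_i\|)\in\mathfrak A_0$ and an element of norm at most one. Hence $|\chi(x)|\le\lim_{\mathcal U}\|x_i\|$.

So $\chi$ defines a functional of norm at most one on the ultrapower of $\mathcal K$. This is the Hilbert space obtained from $\mathfrak A_1$, with the form $\lim_{\mathcal U}\langle x_i|y_i\rangle$, by dividing out the null vectors. The Riesz theorem gives $w\in\mathfrak A_1$ with $\lim_{\mathcal U}\|w_i\|\le1$ and $\chi(x)=\lim_{\mathcal U}\langle w_i|x_i\rangle$ on $\mathfrak A_1$. Dividing $w_i$ by $\max\{1,\|w_i\|\}$, we may assume $\|w_i\|\le1$ for all $i$.

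3\. *The character in higher degrees.* We claim that

$$\chi(x)=\lim_{\mathcal U}\langle w_i^{\otimes n}|x_i\rangle\qquad\text{for all }x\in\mathfrak A_n.\tag{8}$$

Denote the right side by $\chi'(x)$. By multiplicativity, $\chi$ and $\chi'$ agree on products $c\,u_1\cdots u_n$ with $c\in\mathfrak A_0$ and $u_t\in\mathfrak A_1$. Such products need not span a dense subspace of $\mathfrak A_n$, which is why Lemma 1 is needed.

Let $\|x\|\le1$ and $\eta>0$, and take $\theta\le\eta$ as in Lemma 1. We decompose $x$ greedily, as in the weak regularity lemma [7]. Suppose that $z\in\mathcal K^{\vee n}$ has $\|z\|\le1$ and $|z|_*>\theta$. Choose a unit product vector $p$ such that $c=\langle p|z\rangle$ has $|c|>\theta$. Then $z-cS_np=S_n(z-cp)$ has squared norm at most $\|z\|^2-\theta^2$. This step can be repeated at most $\theta^{-2}$ times.

Apply this procedure to every $x_i$, padding with zero terms. It writes $x$ as a sum of at most $\theta^{-2}$ products $c\,u_1\cdots u_n$ and a remainder $y\in\mathfrak A_n$ with $\|y_i\|\le1$ and $|y_i|_*\le\theta$ for all $i$.

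Clearly $|\chi'(y)|\le\theta$. For a symmetric vector $z$ of degree at least $N_0$, Lemma 1 gives

$$\|y_iz\|=\sup_\Phi|\langle y_i\otimes z|\Phi\rangle|\le\eta\|z\|,$$

where $\Phi$ runs over symmetric unit vectors. Thus $\|y^{m+1}\|\le\eta\|y^m\|$ for large $m$. Since $|\chi(y)|^m\le\|y^m\|$, we obtain $|\chi(y)|\le\eta$. Therefore $|\chi(x)-\chi'(x)|\le2\eta$, which proves (8).

4\. *The opaque family.* Fix $0<q<r$. The set $J:=\{j:|\langle w_j|\psi_j\rangle|>q\}$ belongs to $\mathcal U$. For $j\in J$ we have $q<\|w_j\|\le1$. Let $\sigma_j$ be the reduced state of $w_j/\|w_j\|$ on $\mathcal H$. Then $F(\rho_j,\sigma_j)\ge q^2$.

Let $\{E_j\}_{j\in J}$ be any test on $n$ copies, and put $E_i=0$ outside $J$. The family $(E_iw_i^{\otimes n})$ is dominated by $(E_i)$, because $E_i^2\le E_i$. Hence $x=(S_nE_iw_i^{\otimes n})$ lies in $\mathfrak J_n$, and (8) gives

$$0=\chi(x)=\lim_{\mathcal U}\langle w_i^{\otimes n}|E_i|w_i^{\otimes n}\rangle\ge q^{2n}\inf_{j\in J}\mathrm{tr}\,[\sigma_j^{\otimes n}E_j].$$

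So $\{\sigma_j\}_{j\in J}$ is opaque, and $e^{-\zeta(\Sigma)}\ge q^2$. Letting $q$ tend to $r$ completes the proof. □

If all $\rho_i$ are pure we can take $\mathcal H'=\mathbb C$. The supremum in (1) may then be restricted to opaque families of pure states.

## 5 Asymptotically Optimal State Discrimination

We now turn screens into tests. Throughout this section $\langle X\rangle_i$ stands for $\mathrm{tr}\,[\rho_i^{\otimes n}X]$. The first lemma confines the false candidates to sets of bounded size that do not depend on $n$.

**Lemma 2.** *Let $0<\lambda<\zeta(\Sigma)$. There are sets $N(i)\subseteq I\setminus\{i\}$ of uniformly bounded size with the following property. For every sufficiently large $n$ there is a screen $\{T_i\}$ on $n$ copies such that, with $\gamma:=e^{-n\lambda}$,*

$$\langle\mathbf 1-T_i\rangle_i\le\gamma,\qquad\sum_{j\notin N(i)\cup\{i\}}\langle T_j\rangle_i\le\gamma^2\qquad\text{for all }i\in I.\tag{9}$$

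*Proof.* Choose $\lambda'<\zeta(\Sigma)$ and $0<\delta<1$ with $(1-\delta)\lambda'>\lambda$. By Proposition 1 we can fix $m$, and a screen $\{\Pi_i\}$ on $m$ copies with bound $L$, such that all its errors are at most $e^{-m\lambda'}$ and

$$a:=2e^{-(1-\delta)m\lambda'}<e^{-m\lambda}.$$

Fix $0<\eta<1$ with $b:=2\eta^\delta<e^{-2m\lambda}$. Put

$$\pi_{ij}:=\mathrm{tr}\,[\rho_i^{\otimes m}\Pi_j],\qquad N(i):=\{j\ne i:\pi_{ij}>\eta\}.$$

Since $\sum_j\pi_{ij}\le L$, we have $|N(i)|\le L/\eta$.

Form $k=\lfloor n/m\rfloor$ blocks of $m$ copies and measure $\{\Pi_j,\mathbf 1-\Pi_j\}$ on each block. Let $T_j$ be the operator of the event that at least $\delta k$ blocks give the first outcome. Writing $\Pi_j^{(t)}$ for $\Pi_j$ on block $t$, we have $T_j\le(\delta k)^{-1}\sum_t\Pi_j^{(t)}$. Thus $\sum_jT_j\le(L/\delta)\mathbf 1$.

A union bound over sets of blocks gives $\langle\mathbf 1-T_i\rangle_i\le a^k$ and $\langle T_j\rangle_i\le2^k\pi_{ij}^{\delta k}$. If $\delta k\ge1$, the sum in (9) is therefore at most

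$$2^k\eta^{\delta k-1}\sum_j\pi_{ij}\le(L/\eta)\,b^k .$$

By the choice of $a$ and $b$, both inequalities in (9) hold for large $n$. □

Draw an arc $i\to j$ whenever $j\in N(i)$. The resulting directed graph has bounded out-degree, although its in-degrees may be infinite.

**Lemma 3.** *The vertices of a directed graph with bounded out-degree and no loops can be partitioned into finitely many classes $I_1,\dots,I_K$ such that no class contains an arc and, for any $a\ne b$, one of the following holds.*

(i) *There is no arc from $I_a$ to $I_b$, or there is none from $I_b$ to $I_a$.*

(ii) *Ignoring directions, every connected component of the graph induced on $I_a\cup I_b$ has at most two vertices.*

*Proof.* Let the out-degrees be at most $\Delta\in\mathbb N$, and put $D=\Delta+\Delta^2$. Form an auxiliary graph by joining two different vertices if a directed path of length one or two leads from one to the other. Any $v$ vertices span at most $Dv$ edges, so every finite subgraph has a vertex of degree at most $2D$. By induction, every finite subgraph has a proper colouring with $2D+1$ colours. By compactness [4] the whole auxiliary graph has such a colouring $c$.

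Take as classes the level sets of the map $i\mapsto(c(i),c(N(i)))$, where $c(N(i))$ is the set of colours of the out-neighbours of $i$. There are finitely many classes, and none contains an arc.

Suppose that (i) fails. Then every vertex of either class has an out-neighbour with the colour of the other class. Let $i\to j$ be an arc between the two classes. There is an arc $j\to l$ with $c(l)=c(i)$, and the choice of $c$ forces $l=i$. So every arc between the two classes is reciprocated. If $j$ has neighbours $i$ and $i'$ in the other class, then $i\to j\to i'$, and again $i'=i$. This gives (ii). □

*Proof (Theorem 2).* By (5) we have $\beta_n(\Sigma)\le e^{-n\xi_{QCB}(\Sigma)}$. Hence (2) follows from Theorem 1 and (3), and from Theorem 1 alone if $\zeta(\Sigma)=0$. To prove (3), fix $\lambda$, the graph from Lemma 2 and the partition from Lemma 3. Let $n$ be large enough for (9). We first treat $\Sigma_0=\Sigma$.

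1\. *Successive measurements.* We use the following form of the gentle measurement principle [20]. For $0\le M\le\mathbf 1$ and $0\le H\le\mathbf 1$,

$$\langle\mathbf 1-M^{1/2}HM^{1/2}\rangle_i\le3\langle\mathbf 1-M\rangle_i+2\langle\mathbf 1-H\rangle_i.\tag{10}$$

To see this, let $\Psi$ purify $\rho_i^{\otimes n}$. The left side equals $\langle\mathbf 1-M\rangle_i+\|(\mathbf 1-H)^{1/2}M^{1/2}\Psi\|^2$. The norm here is at most $\|(\mathbf 1-H)^{1/2}\Psi\|+\|(\mathbf 1-M^{1/2})\Psi\|$. Now use $(\mathbf 1-M^{1/2})^2\le\mathbf 1-M$.

2\. *Testing for a set of indices.* For $B\subseteq I$ let $Q_B$ be the spectral projector of $\sum_{j\in B}T_j$ for $(\gamma,\infty)$. This resembles the quantum OR test of [9]. If $i\in B$, then $\|(\mathbf 1-Q_B)T_i^{1/2}\|^2\le\gamma$. With $\Psi$ as above,

$$\|(\mathbf 1-Q_B)\Psi\|\le\|(\mathbf 1-Q_B)T_i^{1/2}\Psi\|+\|(\mathbf 1-T_i^{1/2})\Psi\|\le2\gamma^{1/2}.$$

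We conclude that

$$\langle\mathbf 1-Q_B\rangle_i\le4\gamma\quad(i\in B),\qquad Q_B\le\gamma^{-1}\sum_{j\in B}T_j.\tag{11}$$

3\. *Separated sets.* Let $\mathcal B$ be a collection of disjoint nonempty subsets of $I$ with no arcs between different members. The operator $R:=\gamma\mathbf 1+\sum_{B\in\mathcal B}Q_B$ is bounded and invertible, and the operators $M_B:=R^{-1/2}Q_BR^{-1/2}$ form a test.

The Hayashi-Nagaoka inequality [10, Lemma 2] states that

$$\mathbf 1-(S+T)^{-1/2}S(S+T)^{-1/2}\le2(\mathbf 1-S)+4T$$

for $0\le S\le\mathbf 1$ and $T\ge0$. Apply it with $S=Q_B$ and $T=R-Q_B$. For $i\in B$, (9) and (11) give $\langle R-Q_B\rangle_i\le2\gamma$. Hence

$$\langle\mathbf 1-M_B\rangle_i\le16\gamma\qquad(i\in B\in\mathcal B).\tag{12}$$

4\. *Two classes.* We show that a binary test decides between $I_a$ and $I_b$ with error at most

$$\kappa:=48\gamma+2\beta_n(\Sigma)$$

for every $i\in I_a\cup I_b$.

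In case (i) of Lemma 3, suppose for instance that there is no arc from $I_b$ to $I_a$. Decide for $I_a$ on the outcome $Q_{I_a}$. By (9) and (11) the error is at most $4\gamma$.

In case (ii), let $\mathcal B$ consist of the components of $I_a\cup I_b$, and take $M_B$ from step 3. A component with two vertices has the form $B=\{i,j\}$ with $i\in I_a$ and $j\in I_b$. For such $B$ let $\{H_B,\mathbf 1-H_B\}$ be a minimax test for $\rho_i^{\otimes n}$ against $\rho_j^{\otimes n}$. For a single vertex put $H_B=\mathbf 1$ if it lies in $I_a$, and $H_B=0$ otherwise. By (10) and (12), the operators

$$\sum_BM_B^{1/2}H_BM_B^{1/2},\qquad\sum_BM_B^{1/2}(\mathbf 1-H_B)M_B^{1/2}$$

form the required test.

5\. *All classes.* For a finitely supported prior $p$ put $A_a:=\sum_{i\in I_a}p_i\rho_i^{\otimes n}$. Step 4 gives $P^*(A_a,A_b)\le\kappa\,\mathrm{tr}\,[A_a+A_b]$. By (6), $P^*(A_1,\dots,A_K)\le8K\kappa$. The minimax principle now provides a test $\{G_a\}_{a=1}^K$ with

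$$\langle\mathbf 1-G_a\rangle_i\le8K\kappa\qquad(i\in I_a).$$

Since $I_a$ contains no arc, step 3 applies to its singletons and gives a test $\{M_i\}_{i\in I_a}$ with errors at most $16\gamma$. For $i\in I_a$ define

$$E_i:=G_a^{1/2}M_iG_a^{1/2}.$$

These operators form a test for $\Sigma$. By (10) all its errors are at most $24K\kappa+32\gamma$. As $K$ does not depend on $n$, this proves (3) for large $n$. Enlarging $C$ covers the remaining $n$.

Finally, (9) and the conclusions of Lemma 3 pass to every subset of $I$, with the same $K$ and the same threshold for $n$. The same constant $C$ therefore serves for every subfamily $\Sigma_0$. □

*Proof (Corollary 1).* (a) The equivalence follows from (2). If $\xi_{QCB}(\Sigma)<\lambda<\zeta(\Sigma)$, some pair has Chernoff distance below $\lambda$. Then $e^{-n\lambda}=O(\beta_n(\Sigma))$ by (5). Combine this with (3) and $\beta_n(\Sigma)\le\mathrm{Err}_n(\Sigma)$.

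(b) If $\Sigma$ is opaque, then $\zeta(\Sigma)=0$ by (1). Otherwise $\mathrm{Err}_n(\Sigma)<1$ for some $n$, and $\zeta(\Sigma)>0$ by (7). Now apply (2).

(c) The least averaged error never exceeds $\mathrm{Err}_n(\Sigma)$. By the minimax principle there is a prior $p^{(n)}$ for which it is at least $\mathrm{Err}_n(\Sigma)/2$. Let $p^{(0)}$ be positive on all of $I$, and put

$$p:=\frac12p^{(0)}+\sum_{n\ge1}\frac{p^{(n)}}{2n(n+1)}.$$

Under $p$, every test on $n$ copies has averaged error at least $\mathrm{Err}_n(\Sigma)/(4n(n+1))$. □

*Proof (Corollary 2).* Suppose that no such constant exists. Then for each $l\in\mathbb N$ some family $\Sigma_l$ on a space $\mathcal H_l$ satisfies the hypothesis and violates the conclusion with $C=l$. Let $\Sigma$ be their disjoint union on $\bigoplus_l\mathcal H_l$. We show that $e^{-\zeta(\Sigma)}\le f$. Then (3), with $\lambda=-\log g$ and $\Sigma_0=\Sigma_l$, gives a contradiction for large $l$.

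Let $\{\sigma_j\}_{j\in J}$ satisfy $F(\rho_j,\sigma_j)\ge f$. If $\rho_j$ belongs to $\Sigma_l$, write the compression of $\sigma_j$ to $\mathcal H_l$ as $t_j\sigma_j'$ with a state $\sigma_j'$. Since $F(\rho_j,\sigma_j)=t_jF(\rho_j,\sigma_j')$, both factors are at least $f$. Put $\sigma_j'=\rho_j$ for $j\notin J$.

The hypothesis supplies tests on the spaces $\mathcal H_l^{\otimes k}$ that identify the $\sigma_j'$ with probability at least $\delta$. These spaces are mutually orthogonal, so the tests combine to a single test. It identifies each $\sigma_j$ with probability at least $f^k\delta$. Hence $\{\sigma_j\}_{j\in J}$ is not opaque. □

## 6 Discrimination along a Unitary Orbit

*Proof (Theorem 3).* Call a Borel set $A$ *admissible* if all convolution powers of $\mu|_A$ are singular. Let $s_n$ be the mass of the singular part of $\mu^{*n}$. This is the norm of $\mu^{*n}$ in the quotient of the measure algebra $M(\mathbb T)$ by its closed ideal $L^1(\mathbb T)$. Hence $s:=\lim s_n^{1/n}$ exists. We show that every admissible $A$ satisfies

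$$\mu(A)\le e^{-\zeta(\Sigma)}\le s,$$

and that some admissible $A$ has $\mu(A)\ge s$.

1\. Let $A$ be admissible with $\mu(A)>0$. Let $\psi$ purify $\rho$, put $\phi:=P(A)\psi/\mu(A)^{1/2}$, and let $\sigma$ be the reduced state of $\phi$. Then $F(U^k\rho U^{-k},U^k\sigma U^{-k})\ge\mu(A)$ for all $k$. We prove that the orbit of $\sigma$ is opaque, by an averaging argument of Hunt-Stein type.

Fix $n$ and put $V=U^{\otimes n}$ and $\Phi=\phi^{\otimes n}$. The spectral measure of $\Phi$ for $V$ is a multiple of $(\mu|_A)^{*n}$, so it is singular. Let $\{E_k\}$ be a test whose success probabilities on the orbit are all at least $c$, and put

$$\bar E_N:=\frac1N\sum_{k=1}^NV^{-k}E_kV^k.$$

Then $\langle\Phi|\bar E_N|\Phi\rangle\ge c$. Grouping terms by $k-j$ gives

$$\sum_{|j|\le M}V^j\bar E_NV^{-j}\le\frac{N+2M}{N}\,\mathbf 1 .$$

A weak cluster point $\bar E$ of the $\bar E_N$ therefore satisfies $\langle\Phi|\bar E|\Phi\rangle\ge c$ and $\sum_{j\in\mathbb Z}V^j\bar EV^{-j}\le\mathbf 1$. By the Cauchy-Schwarz inequality,

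$$\sum_{j\in\mathbb Z}|\langle\bar E\Phi|V^{-j}\Phi\rangle|^2\le\sum_{j\in\mathbb Z}\langle\Phi|V^j\bar EV^{-j}|\Phi\rangle\le1 .$$

The inner products on the left are the Fourier coefficients of the complex spectral measure of the pair $\bar E\Phi,\Phi$. This measure is singular, because that of $\Phi$ is. It also has a square integrable density, so it vanishes. Its total mass is $\langle\Phi|\bar E|\Phi\rangle$, and hence $c\le0$. The orbit of $\sigma$ is thus opaque, and $\mu(A)\le e^{-\zeta(\Sigma)}$.

2\. In the absolutely continuous subspace of $V$ in $\mathcal H^{\otimes n}$, the vectors with bounded spectral density form a dense linear subspace. The Gram-Schmidt procedure gives an orthonormal basis of such vectors. If $u$ has spectral density at most $L$, then $\|\sum_kc_kV^ku\|^2\le L\sum_k|c_k|^2$. Equivalently,

$$\sum_{k\in\mathbb Z}V^k|u\rangle\langle u|V^{-k}\le L\mathbf 1 .$$

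If $\Pi$ projects onto finitely many of the basis vectors, then $\{V^k\Pi V^{-k}\}$ is therefore a screen. All its errors equal $1-\mathrm{tr}\,[\rho^{\otimes n}\Pi]$. The spectral distribution of $\rho^{\otimes n}$ for $V$ is $\mu^{*n}$, so these errors tend to $s_n$ as $\Pi$ exhausts the basis. Thus $\varepsilon_n(\Sigma)\le s_n$, and (7) gives $e^{-\zeta(\Sigma)}\le s$.

3\. This step is the standard argument with Šreider's generalized characters, cf. [8]. If $s=0$ take $A=\emptyset$. Otherwise there is a character $h$ of $M(\mathbb T)$ that vanishes on $L^1(\mathbb T)$ and has $|h(\mu)|=s$. On $L^1(\mu)$ it is integration against a function $g$ with $|g|\le1$. Put $A:=\{g\ne0\}$ and $\nu:=\mu|_A$. Then $\mu(A)\ge s$.

On $L^1(\nu^{*n})$ the character is integration against a bounded function $g_n$. Applying $h$ to the convolutions $(f_1\nu)*\dots*(f_n\nu)$, with bounded $f_t$, shows that

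$$g_n(z_1\cdots z_n)=g(z_1)\cdots g(z_n)\qquad\nu^{\otimes n}\text{-almost everywhere}.$$

Hence $g_n\ne0$ almost everywhere for $\nu^{*n}$. Since $h$ vanishes on $L^1(\mathbb T)$, we also have $g_n=0$ almost everywhere for the absolutely continuous part of $\nu^{*n}$. That part is therefore zero, and $A$ is admissible. This proves (4).

The set of atoms of $\mu$ is always admissible. If $\mu$ has no singular continuous part, every singular restriction of $\mu$ is carried by the atoms. This gives the last assertion. □
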